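# Scalable multigrid reduction in time for first-order dissipative discretizations of linear hyperbolic systems

Claude

*Autonomous unpublished manuscript*

## Summary

We construct a provably scalable multigrid-reduction-in-time (MGRIT) method for a class of discretized linear hyperbolic systems. The class consists of local, energy-stable one-step schemes that damp all short waves as strongly as first-order upwinding does. It includes Rusanov schemes for symmetric hyperbolic systems in rough, time-dependent media and Godunov's scheme for one-dimensional acoustics. With inner iterative solves, it also includes implicit Euler for advection and for compressible elasticity at a fixed CFL number.

After a randomized algebraic set-up that succeeds with probability $1-\varepsilon$, one V-cycle reduces every error by the factor $\varepsilon$. For $N$ space-time unknowns and $\varepsilon=N^{-O(1)}$, the cycle has polylogarithmic parallel depth and costs three sweeps of time stepping plus $o(N)$ operations, in any space dimension. The set-up also has polylogarithmic depth. Its work is $N\operatorname{polylog}N$ in one and two dimensions, and in up to five dimensions with fast matrix multiplication. In one dimension, the bounds for the cycle extend to every order of dissipation, and the cost of the coarse propagators is optimal for the class up to logarithmic factors. All results are operation counts in exact arithmetic.

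## 1 Introduction

Parareal [1] and MGRIT [2] solve for many time steps at once by combining independent fine-grid integrations with a cheap coarse propagator. We call such a method scalable if it solves the space-time system with nearly the work of sequential time stepping and with parallel depth polylogarithmic in the problem size. For parabolic equations, algorithms of polylogarithmic parallel complexity have a long history [3]. For hyperbolic systems, even mesh-independent convergence has been hard to obtain.

De Sterck, Friedhoff, Howse, and MacLachlan [4] single out scalability for hyperbolic equations as a key challenge. They study first-order discretizations of advection and elasticity by three kinds of mode analysis, and trace slow convergence to a band of small but nonzero spatial frequencies. They also show that eigenvector-based bounds for systems suffer from a condition-number factor. They leave open whether mode analysis can lead to a cure.

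Two-level convergence is now well understood [5–7], and optimized or modified semi-Lagrangian coarse operators work well for scalar advection [8, 9]. For one-dimensional systems, Krzysik et al. [10] precondition in characteristic variables, and report that performance degrades as the impedance becomes more complicated. Diagonalization in time [11] reduces a time-independent problem to shifted spatial systems, which for waves are of Helmholtz type. Exact cyclic reduction in time has polylogarithmic depth, but its blocks fill in. On a mesh with $n^d\times n$ points it needs about $n^{3d}$ operations for the classical set-up and $n^{2d}$ per solve. We know of no earlier proof of scalability for hyperbolic systems with general variable coefficients.

Our approach is to count the troublesome modes and then keep all of them. After $m$ steps of a first-order dissipative scheme, only wavelengths above about $\sqrt m$ cells survive, and information has traveled at most about $m$ cells. A cube of side $m$ therefore carries about $m^{d/2}$ relevant modes. A dense matrix on these modes has $m^d$ entries, which is the number of cells in the cube. An almost exact coarse step of any length should thus cost about as much as one fine step.

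With rough or time-dependent coefficients, the surviving modes are not Fourier modes, and the propagators neither commute nor are normal. We show that the count nevertheless holds, and that the modes can be computed level by level in parallel. This gives the bounds stated in the Summary (Theorem 1 and Corollary 1). The conditioning of the energy norm enters only through its logarithm. Theorem 2 gives the matching lower bound in one dimension, and shows that without dissipation a comparably cheap coarse propagator need not exist.

Several ingredients come from earlier work. Repeated squaring of compressed propagators was used for smooth, time-independent coefficients by Engquist, Osher, and Zhong [12] and by Demanet and Ying [13]. Schleuß, Smetana, and ter Maat [14] and Gander, Ohlberger, and Rave [15] compute randomized low-rank approximations of propagators. The latter use them in a two-level Parareal method that is global in space and aimed at parabolic problems. Angel, Götschel, and Ruprecht [16] show, for normal matrices, that the modes lost in spatial coarsening must be damped if the iteration is to contract. Our mode count is a local, discrete form of the volume-contraction argument for attractors [17].

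Section 2 states the assumptions and verifies them for the model problems. Section 3 defines the method, and Section 4 develops the analysis tools. The upper and lower bounds are proved in Section 5, followed by conclusions in Section 6.

## 2 Model problems

We consider the time-stepping problem

$$u_i=\Phi_iu_{i-1}+g_i,\qquad i=1,\dots,N_t,\qquad u_i\in\mathbb R^{N_x},\tag{1}$$

with $N_t=2^L$ and $L\ge1$. The initial value is absorbed into $g_1$, so $u_0=0$. We write (1) as $Au=g$ and set $N=N_tN_x$. The Euclidean norm and its operator norm are denoted by $\|\cdot\|$. Singular values $\sigma_1\ge\sigma_2\ge\cdots$ are continued by zeros.

### 2.1 Assumptions on the discretization

Each spatial unknown has a position in the torus $(\mathbb R/n\mathbb Z)^d$, where $n$ is a power of two and the unit of length is a multiple of the mesh size. A bounded domain is placed inside the torus. Distances are measured in the maximum norm. Cubes are half-open and parallel to the axes, and a cube of side at least $n$ is the whole torus. Let $V(Q)$ be the space of vectors supported in a cube $Q$, and let $\chi_Q$ be the coordinate projection onto it.

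We assume that the following hold for some integers $q,s\ge1$ and numbers $\kappa\ge1$ and $0<\delta\le1$.

**(A1) Locality.** Each $\Phi_i$ couples only unknowns at distance at most one. A cube of side $R\in[1,n]$ contains at most $qR^d$ unknowns, and $n^d\le qN_x$.

**(A2) Stability.** There are inner-product norms $|\cdot|_0,\dots,|\cdot|_{N_t}$ such that $\|v\|\le|v|_i\le\kappa\|v\|$ and $|\Phi_iv|_i\le|v|_{i-1}$.

**(A3) Dissipation of order $2s$.** For every $i$, every cube $Q$ of side $R\in[1,n]$, and every $H\in[1,R]$, there is a subspace of $V(Q)$ of codimension at most $q(R/H)^d$ on which

$$|\Phi_iv|_i\le\exp(-\delta H^{-2s})\,|v|_{i-1}.$$

First-order upwinding has $s=1$. By (A2), every product of consecutive $\Phi_i$ has norm at most $\kappa$. A growth factor $e^{C/N_t}$ may be allowed in both bounds on $|\Phi_iv|_i$. It is removed by multiplying $|\cdot|_i$ by $e^{C(N_t-i)/N_t}$, which replaces $\kappa$ by $e^C\kappa$.

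In the examples below, the final time and the ratio $\lambda=\Delta t/\Delta x$ are fixed, and $c,C>0$ denote constants independent of the mesh.

### 2.2 Symmetric hyperbolic systems

On a periodic Cartesian grid, let $D^sv$ collect the undivided differences of order $s$ in the coordinate directions. Split a cube $Q$ of side $R$ into $O((R/H)^d)$ cubes of side at most $H$. Require $v$ to be orthogonal, on each of them, to polynomials of degree less than $s$ in each variable. Under these $O((R/H)^d)$ conditions, repeated use of the discrete Poincaré inequality gives

$$\|\chi_Qv\|\le CH^s\|D^sv\|.\tag{2}$$

Hence (A2) and (A3) follow from any estimate

$$|\Phi_iv|_i^2+c\|D^sv\|^2\le(1+C/N_t)\,|v|_{i-1}^2\tag{3}$$

in norms uniformly equivalent to $\|\cdot\|$. For constant coefficients, (3) holds if the Fourier symbol satisfies $\|\widetilde\Phi(\xi)\|^2\le1-c|\xi|^{2s}$ on $[-\pi,\pi]^d$.

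Now consider

$$M(x,t)u_t+\sum_{k=1}^dF_k(x,t)u_{x_k}+F_0(x,t)u=f,$$

with bounded coefficients. The matrix $M\ge I$ is symmetric and Lipschitz in $t$, with no regularity in $x$. The matrices $F_1,\dots,F_d$ are symmetric and Lipschitz in $x$, with no regularity in $t$.

We use central differences of any fixed order and add the viscosity $\nu(D^s)^TD^s/\Delta x$, with $\nu>0$. This gives $Mu_t+\mathcal Lu/\Delta x=f$, where

$$v^T\mathcal Lv\ge\nu\|D^sv\|^2-C\Delta x\|v\|^2,\qquad\|\mathcal Lv\|\le C\|D^1v\|+C\Delta x\|v\|.\tag{4}$$

The first bound holds because central differences are skew-symmetric and commute with $F_k$ up to $O(\Delta x)$. Set $|v|_i^2=v^TM(t_i)v$.

For $s=1$, explicit Euler gives the Rusanov-type scheme $\Phi_i=I-\lambda M^{-1}\mathcal L$, with coefficients evaluated at $t_{i-1}$. It satisfies

$$|\Phi_iv|_{i-1}^2=|v|_{i-1}^2-2\lambda v^T\mathcal Lv+\lambda^2(\mathcal Lv)^TM^{-1}\mathcal Lv.$$

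By (4) and the Lipschitz continuity of $M$, estimate (3) holds for all $\lambda$ below a mesh-independent limit.

For any $s$, we may instead use an algebraically stable Runge–Kutta method with positive weights and nodes in $[0,1]$, such as implicit Euler, Gauss, or Radau IIA. Assume that the stage system has a uniformly bounded inverse. This holds for small $\lambda$, and by (4) it holds for implicit Euler at any fixed $\lambda$ on fine enough meshes. If $z_j$ are the stage values for the input $v$, algebraic stability [18, Section IV.12] and (4) give

$$|\Phi_iv|_i^2+c\sum_j\|D^sz_j\|^2\le(1+C/N_t)|v|_{i-1}^2.$$

The first stage equation expresses $v$ locally in terms of the $z_j$. For $v\in V(Q)$ it yields $\|v\|\le C\sum_j\|\chi_{Q'}z_j\|$, where $Q'$ is $Q$ enlarged by one stencil width. Imposing the conditions for (2) on each $z_j$ in $Q'$ places $O((R/H)^d)$ linear conditions on $v$ and proves (A3). This includes the implicit upwind advection scheme of [4].

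### 2.3 Linear acoustics

Consider Godunov's scheme for periodic one-dimensional acoustics, as in [10]. The sound speed and impedance may take arbitrary cellwise values between fixed positive bounds. We assume that the local CFL numbers $\lambda_j$ lie in a fixed compact subset of $(0,1)$.

A step consists of exact evolution, which conserves energy, followed by cell averaging. In cell $j$, each characteristic variable then takes two values, on fractions $\lambda_j$ and $1-\lambda_j$ of the cell. Averaging removes energy proportional to $\lambda_j(1-\lambda_j)$ times the squared strengths of the two incoming waves. The jump at an interface is the sum of the two waves that leave it. Thus (3) holds with $s=1$, however the impedance oscillates.

### 2.4 Linear elasticity

Consider compressible linear elasticity in a bounded polyhedral domain with homogeneous Dirichlet conditions. The density and elasticity tensor are time-independent, bounded, measurable, and uniformly positive. We use Lagrange elements of fixed degree on a shape-regular, quasi-uniform mesh, with mass matrix $M$ and stiffness matrix $K$.

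For displacement and velocity $y=(u,v)$, set $|y|^2=u^TKu+v^TMv$. After scaling, this norm has $\kappa=O(1/\Delta x)$. The generator $\mathcal Jy=(v,-M^{-1}Ku)$ is skew-adjoint, and $\Delta t\mathcal J$ is uniformly bounded by the inverse inequality. The implicit Euler step $\Phi=(I-\Delta t\mathcal J)^{-1}$ therefore satisfies

$$|y|^2-|\Phi y|^2=|\Delta t\mathcal J\Phi y|^2\ge c\Delta t^2|\mathcal Jy|^2=c\Delta t^2\left(v^TKv+u^TKM^{-1}Ku\right).\tag{5}$$

For $y\in V(Q)$, extend the two finite-element functions by zero. Cover their possible support by $O((R/H)^d)$ disjoint cubes of side at most $H$, and require zero means on each. The Poincaré and Korn inequalities give $w^TMw\le C(H\Delta x)^2w^TKw$ for $w=u,v$. Since $(u^TKu)^2\le(u^TKM^{-1}Ku)(u^TMu)$, it follows that $|y|\le CH\Delta x|\mathcal Jy|$. Together with (5), this proves (A2) and (A3) with $s=1$.

### 2.5 Implicit time steps

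The implicit propagators above are not local, but each requires only a local linear system of bounded condition number. Given $0<\varepsilon<1$, set $\tau=\varepsilon/(e^3\kappa^2N_t)$. Replace each solve by $O(\log(N/\varepsilon))$ Richardson iterations on the normal equations. This gives a propagator $\widehat\Phi_i$ of stencil radius $r=O(\log(N/\varepsilon))$ with

$$|(\widehat\Phi_i-\Phi_i)v|_i\le\tau|v|_{i-1}.$$

The bounds in (A2) and (A3) then hold for $\widehat\Phi_i$ with growth factor $e^{3\tau}$. Take $r\le n$ to be a power of two and use it as the new unit of length. All three assumptions now hold, with parameters $qr^d$, $e^3\kappa$, and $\delta r^{-2s}$. The relative change in the solution of (1) is at most $e^3\kappa^2N_t\tau=\varepsilon$. For implicit schemes, a fine time step will always mean an application of $\widehat\Phi_i$.

## 3 Parallel-in-time methods

### 3.1 The two-level cycle

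For a coarsening factor $m$, the time indices $jm$ are C-points and the others are F-points. F-relaxation steps from each C-point through the following F-points. C-relaxation updates each C-point from its predecessor. Given spatial interpolation matrices $P_j$ and coarse propagators $\Psi_j$, one cycle is as follows.

1. Apply FCF-relaxation.
2. Multiply the residual at C-point $jm$ by $P_j^T$ to obtain $f_j$.
3. Solve $y_j=\Psi_jy_{j-1}+f_j$, $y_0=0$, exactly or approximately. We write this system as $A_cy=f$.
4. Add $P_jy_j$ at C-point $jm$, and apply F-relaxation.

This is standard MGRIT with spatial coarsening. Relaxation and residual evaluation use at most $3N_t$ fine time steps.

### 3.2 The multilevel method

Fix $0<\varepsilon<1$ and define

$$\alpha=1-\frac1{2s},\qquad\Gamma=\frac{4^{d+1}q\kappa N_tn^d}{\varepsilon},\qquad\eta_\ell=\Gamma^{9\ell-17L},\qquad\theta=\frac4\delta\log\frac\kappa{\eta_0}.$$

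These tolerances are chosen to keep the proofs short. Level $\ell\in\{0,\dots,L\}$ has $N_t/2^\ell$ time steps and divides the torus into dyadic cubes of side $b_\ell=\min\{2^\ell,n\}$. For $\ell\ge1$, each cube carries

$$k_\ell=\min\left\{qb_\ell^d,\ 2\left\lceil3^dq\,\theta^{d/(2s)}b_\ell^{d\alpha}\right\rceil\right\}\tag{6}$$

unknowns. Level zero is the original problem, with $\Phi_j^0=\Phi_j$ and at most $k_0=q$ unknowns per cube.

On each level, the propagators will couple only cubes that coincide or touch. To construct level $\ell+1$, set $k=k_{\ell+1}$ and $\bar k=\max\{4^dk_\ell,k\}\le\Gamma$. Draw a new $\bar k\times k$ matrix $\Omega$ with independent standard Gaussian entries. Then do the following for all $j=1,\dots,N_t/2^{\ell+1}$ and all cubes $Q$ of level $\ell+1$.

1. Take the rows of $\Phi^\ell_{2j}$ that belong to $Q$. Keep the columns belonging to the at most $4^d$ cubes of level $\ell$ that lie in or touch $Q$. Add zero columns to obtain a matrix $X$ with $\bar k$ columns.
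2. Perform $t=\lceil2\log_2(\kappa/\eta_0)\rceil$ steps of the iteration

$$Y_0=\frac{X\Omega}{4\kappa\Gamma^3},\qquad Y_{p+1}=\tfrac12Y_p\left(3I-Y_p^TY_p\right).\tag{7}$$

3. Use $Y_t$ as the block for $Q$ in the block-diagonal matrix $P_j^{\ell+1}$.

Finally, set $P_0^{\ell+1}=P_1^{\ell+1}$ and

$$\Phi_j^{\ell+1}=(P_j^{\ell+1})^T\,\Phi^\ell_{2j}\Phi^\ell_{2j-1}\,P^{\ell+1}_{j-1},\qquad W_j^{\ell+1}=W_{2j}^\ell P_j^{\ell+1},\qquad W_j^0=I.\tag{8}$$

Two steps on level $\ell$ change each cube index by at most two, and hence each parent index by at most one. The coupling pattern is therefore preserved. The matrix $W_j^\ell$ interpolates from level $\ell$ to the original spatial mesh. It is block diagonal over the cubes of level $\ell$ and is always applied in factored form.

For the V-cycle, choose a first coarsening factor $m=2^{\ell_*}$ with $1\le\ell_*\le L$. Apply the cycle of Section 3.1 with $P_j=W_j^{\ell_*}$ and $\Psi_j=\Phi_j^{\ell_*}$. Treat the coarse problem recursively, with zero initial guess, factor two, and the operators $P_j^{\ell+1}$ and $\Phi_j^{\ell+1}$. On level $L$, the system matrix is the identity. We denote the error propagator of this cycle by $E$.

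The set-up uses the matrices $\Phi_i$, the positions of the unknowns, and the parameters $q,s,\kappa,\delta$. It does not use the energy norms or any characteristic information.

## 4 Mode analysis tools

### 4.1 Counting the surviving modes

The subspaces in (A3) may change at every step, so damping cannot be followed one mode at a time. We follow volumes instead, using Horn's inequality [19, Theorem 3.3.4]. For linear maps between finite-dimensional inner-product spaces, it states that

$$\prod_{p=1}^k\sigma_p(XY)\le\prod_{p=1}^k\sigma_p(X)\sigma_p(Y).\tag{9}$$

Let $S_j^\ell=\Phi_{j2^\ell}\cdots\Phi_{(j-1)2^\ell+1}$ be the exact propagator over the $j$th interval of level $\ell$.

**Lemma 1.** *Under (A1)–(A3), every cube $Q$ of level $\ell+1$ satisfies*

$$\sigma_{k_{\ell+1}+1}(\chi_QS_j^\ell)\le\eta_0.$$

*Proof.* Write $m=2^\ell$, $b=b_{\ell+1}$, $S=S_j^\ell$, and $H=(b/\theta)^{1/(2s)}$. If $k_{\ell+1}=qb^d$, the singular value vanishes by (A1). Otherwise $k_{\ell+1}=2h<qb^d$, where $h=\lceil q(3b/H)^d\rceil$. This forces $H\ge1$, and $H\le b$ because $\theta\ge1$.

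For $0\le p\le m$, let $Q_p$ be the cube concentric with $Q$ of side $\min\{b+2m+2p,n\}$. Its side lies between $b$ and $3b$. By locality, $\chi_QS=\chi_QS\chi_{Q_0}$, and the $p$th step of $S$ maps $V(Q_{p-1})$ into $V(Q_p)$.

Give each of these spaces the energy norm of the corresponding time. By (A2), all singular values of each step are at most one. By (A3) and the minimax principle, those with index above $h$ are at most $\exp(-\delta H^{-2s})$. Applying (9) to the $m$ steps gives, in these norms,

$$\sigma_{2h}\left(S|_{V(Q_0)}\right)^{2h}\le\exp\left(-hm\delta H^{-2s}\right).$$

Returning to Euclidean norms costs a factor $\kappa$. Since $m\ge b/2$, we obtain

$$\sigma_{2h}(\chi_QS)\le\kappa\exp\left(-\frac{m\delta\theta}{2b}\right)\le\kappa e^{-\delta\theta/4}=\eta_0.\qquad\square$$

### 4.2 Computing local bases

Iteration (7) combines a Gaussian range finder [20] with Newton–Schulz orthogonalization [21, Chapter 8]. It uses only matrix products and needs no gap in the singular values.

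**Lemma 2.** *Let $X$ be independent of $\Omega$, with $\|X\|\le2\kappa$ and $\sigma_{k+1}(X)\le2\eta$ for some $\eta\ge\eta_0$. With probability at least $1-1/\Gamma$, the matrix $P=Y_t$ satisfies*

$$\|P\|\le1,\qquad\|(I-PP^T)X\|\le24\Gamma^6\eta.$$

*Proof.* Let $V$ contain $k$ leading right singular vectors of $X$. Then $\Omega_1=V^T\Omega$ is a square standard Gaussian matrix. Put $\Theta=2\Gamma^3$.

Markov's inequality for the squared Frobenius norm gives $\Pr(\|\Omega\|>\Theta)\le\bar k^2/\Theta^2$. The reciprocal norm of a row of $\Omega_1^{-1}$ is the distance from one column of $\Omega_1$ to the span of the others. This distance is distributed as the absolute value of a standard Gaussian, so $\Pr(\|\Omega_1^{-1}\|>\Theta)\le k^{3/2}/\Theta$. The two probabilities sum to at most $1/\Gamma$. Assume that neither event occurs.

Then $\|Y_0\|\le1$. Each step of (7) keeps the singular vectors and applies $\varphi(x)=x(3-x^2)/2$ to the singular values. This function maps $[0,1]$ into itself, and

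$$1-\varphi(x)^2=(1-x^2)^2(1-x^2/4)\le(1-x^2)^2.$$

Hence $\|P\|\le1$ and

$$\|(I-PP^T)Y_0\|\le\max_{0\le x\le1}x(1-x^2)^{2^t}\le2^{-t/2}\le\eta_0/\kappa.$$

It follows that $\|(I-PP^T)X\Omega\|\le2\Theta\eta$. Because $V^T(I-\Omega\Omega_1^{-1}V^T)=0$, we have

$$X=X\Omega\,\Omega_1^{-1}V^T+X(I-VV^T)(I-\Omega\Omega_1^{-1}V^T).$$

Multiplying by $I-PP^T$, whose norm is at most one, gives the bound $2\Theta^2\eta+2\eta(1+\Theta^2)\le24\Gamma^6\eta$. $\square$

### 4.3 Accuracy of the hierarchy

Lemma 1 concerns exact propagators, whereas the set-up sees only compressed ones. The next lemma connects them.

**Lemma 3.** *Under (A1)–(A3), the following hold with probability at least $1-\varepsilon$. All $P_j^\ell$ and $W_j^\ell$ have norm at most one. For all $\ell$ and $j\ge1$,*

$$\|(I-W_j^\ell(W_j^\ell)^T)S_j^\ell\|\le\eta_\ell,\qquad\|\Phi_j^\ell-(W_j^\ell)^TS_j^\ell W_{j-1}^\ell\|\le\eta_\ell.\tag{10}$$

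*In particular, $\|\Phi_j^\ell\|\le2\kappa$. For $\ell<L$,*

$$\|(I-P_j^{\ell+1}(P_j^{\ell+1})^T)\,\Phi^\ell_{2j}\Phi^\ell_{2j-1}\|\le\eta_{\ell+1}.\tag{11}$$

*Proof.* On level zero, both errors in (10) vanish. Suppose that the claims hold through level $\ell$, and write $\eta=\eta_\ell$.

Since $W^\ell_{2j}$ is block diagonal, (10) and Lemma 1 show that every matrix $X$ in the next set-up step has $\sigma_{k+1}(X)\le\eta_0+\eta\le2\eta$. Also $\|X\|\le2\kappa$. Lemma 2 therefore applies, conditionally on the earlier levels. If its conclusion holds for all blocks, then $P=P_j^{\ell+1}$ has norm at most one and

$$\|(I-PP^T)\Phi^\ell_{2j}\|\le24n^{d/2}\Gamma^6\eta\le\Gamma^8\eta.\tag{12}$$

This implies (11), because $2\kappa\le\Gamma$.

For the rest of the induction step, drop the level index and abbreviate the time indices $2j-2,2j-1,2j$ to $0,1,2$. By (10), the matrix

$$Z:=W_2^TS_2S_1-\Phi_2W_1^TS_1=W_2^TS_2(I-W_1W_1^T)S_1+(W_2^TS_2W_1-\Phi_2)W_1^TS_1$$

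has norm at most $2\kappa\eta$. Consequently,

$$\|W_2^TS_2S_1W_0-\Phi_2\Phi_1\|\le\|Z\|+\|\Phi_2\|\,\|W_1^TS_1W_0-\Phi_1\|\le4\kappa\eta.$$

By (8), this gives the second bound in (10) on level $\ell+1$. For the first bound, write

$$(I-W_2PP^TW_2^T)S_2S_1=(I-W_2W_2^T)S_2S_1+W_2(I-PP^T)(Z+\Phi_2W_1^TS_1).$$

By (10) and (12), its norm is at most $(3+\Gamma^8)\kappa\eta\le\eta_{\ell+1}$.

There are at most $N_tn^d\le\varepsilon\Gamma$ blocks over all levels. A union bound over the first level at which Lemma 2 fails completes the proof. $\square$

### 4.4 Two-level reduction analysis

We now analyze the cycle of Section 3.1 on any level. Let $G_j$ be the product of that level's $m$ propagators over the $j$th coarse interval. Let $y=B_cf$ be the approximate coarse solve, and let $Bg$ be the result of the cycle from a zero initial guess.

**Lemma 4.** *Suppose that products of at most $m$ consecutive propagators have norm at most $\mu\ge1$, and that*

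$$\|P_j\|\le1,\qquad\|(I-P_jP_j^T)G_j\|\le\eta,\qquad\|\Psi_j-P_j^TG_jP_{j-1}\|\le\eta.$$

*If $\|B_c\|\le a$ with $a\ge1$, and $\|I-A_cB_c\|\le\rho$, then*

$$\|B\|\le3m\mu^3a,\qquad\|I-AB\|\le3m\mu^3(a\eta+\rho).$$

*Proof.* Let $\|g\|=1$. Let $r_j$ be the result of stepping from zero across the $j$th coarse interval with forcing $g$, and set $r_0=0$. Then $\|r\|\le\sqrt m\,\mu$.

After FCF-relaxation, the C-point values are $r_j$ and their residuals are $G_jr_{j-1}$. Thus $f_j=P_j^TG_jr_{j-1}$. The corrected C-point values are $z_j=r_j+P_jy_j$, and

$$\|f\|\le\sqrt m\,\mu^2,\qquad\|y\|\le a\sqrt m\,\mu^2,\qquad\|z\|\le2a\sqrt m\,\mu^2.$$

The final F-relaxation produces a vector of norm at most $\sqrt m\,\mu\|z\|+m\mu\le3m\mu^3a$. Its residual vanishes at F-points. At C-points, the residual is

$$r_j+G_jz_{j-1}-z_j=(I-P_jP_j^T)G_jz_{j-1}+P_j(P_j^TG_jP_{j-1}-\Psi_j)y_{j-1}+P_j(f-A_cy)_j.$$

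Its norm over all $j$ is at most $\sqrt m\,\mu^2(3a\eta+\rho)$. $\square$

**Remark 1.** With rediscretized coarse propagators, [4] found little difference between F- and FCF-relaxation. Here the extra sweep has a specific role. It moves an arbitrary residual into the range of $G_j$, which the small coarse space can represent.

## 5 Complexity results

Work is the number of arithmetic operations, with a Gaussian sample counted as one operation. Depth is the length of the longest chain of dependent operations. Communication is not charged.

Let $\omega\in[2,3]$ be such that two $k\times k$ matrices can be multiplied with work $O(k^\omega)$ and depth $O(\log k)$. The classical algorithm gives $\omega=3$. Recursive bilinear algorithms give $\omega=\log_27$ [22] and $\omega=2.38$ [23].

### 5.1 Convergence and cost of the V-cycle

Define

$$\beta=d\left(1-\frac1s\right),\qquad\gamma=d(\omega\alpha-1),\qquad\Lambda=q+\frac1\delta+\log\frac{\kappa N}\varepsilon.$$

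We write $x\lesssim y$ if $x\le C\Lambda^Cy$, where $C$ depends only on $d$, $s$, and the matrix multiplication algorithm.

**Theorem 1.** *Assume (A1)–(A3), and let $0<\varepsilon<1$. The method of Section 3.2, with first coarsening factor $m$, has the following properties.*

1. *With probability at least $1-\varepsilon$ over the set-up, $\|E\|\le\varepsilon$.*
2. *A time step on level $\ell$, including transfer from and to the original spatial mesh, has work $\lesssim N_x2^{\ell\beta}$. For $s=1$, this is $\lesssim N_x$ on every level.*
3. *A cycle has depth $\lesssim m$. It uses at most $3N_t$ fine time steps. Its remaining work is $\lesssim Nm^{\beta-1}$ if $\beta\le1$, and $\lesssim Nn^{\beta-1}$ if $\beta>1$.*
4. *The set-up has depth $\lesssim1$ and work $\lesssim N\max\{1,n^{\gamma-1}\}$. If $\Phi_i$ is independent of $i$, its work is $\lesssim N_xn^\gamma$.*

*Proof.* Assume the conclusions of Lemma 3. Lemma 4 applies to the first coarsening step by (10), with $\mu=\kappa$. It applies to each later step by (8) and (11), with factor two and $\mu=4\kappa^2$. In all cases we may take $\eta=\eta_L$, and the prefactor $3m\mu^3$ is at most $\Gamma^6$.

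On the coarsest level, $a=1$ and $\rho=0$. Induction shows that, $p$ steps above that level, we may take

$$a=\Gamma^{6p},\qquad\rho=p\,\Gamma^{6p}\eta_L.\tag{13}$$

There are at most $L$ steps, so $\|I-AB\|\le L\Gamma^{-2L}$ on the finest level. Moreover, $\|A\|\le2\kappa$ and $\|A^{-1}\|\le\kappa N_t$. Since $E=I-BA=A^{-1}(I-AB)A$,

$$\|E\|\le2\kappa^2N_tL\,\Gamma^{-2L}\le\varepsilon.$$

For the costs, note that $L$, $\log\Gamma$, $\theta$, and $t$ are all $\lesssim1$, and that $n^d\lesssim N_x$. By (6), each $P_j^\ell$ and $\Phi_j^\ell$ has $O((n/b_\ell)^d)$ nonzero blocks, of dimensions $\lesssim b_\ell^{d\alpha}$. Applying either matrix, or its transpose, therefore has depth $\lesssim1$ and work

$$\lesssim N_xb_\ell^{2d\alpha-d}=N_xb_\ell^\beta.$$

The same bounds hold for $W_j^\ell$ in factored form. This proves part 2.

Apart from fine time stepping, a cycle uses a bounded number of these operations per time point on each level $\ell\ge\ell_*$. Their total work is

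$$\lesssim N\sum_{\ell=\ell_*}^L2^{-\ell}b_\ell^\beta.$$

This gives the work bounds in part 3. At most $3m$ fine steps are performed consecutively, and each has depth $\lesssim1$.

Constructing $P_j^\ell$ and $\Phi_j^\ell$ requires $O(t)$ block products per cube. This has depth $\lesssim1$ and work $\lesssim N_xb_\ell^\gamma$. All cubes and times on one level are processed in parallel. The total work is $\lesssim N\sum_\ell2^{-\ell}b_\ell^\gamma$, which gives the first work bound in part 4. In the time-independent case, the operators on each level are independent of $j$ and are computed only once. $\square$

**Corollary 1.** *Consider a family of problems satisfying (A1)–(A3), with fixed $d$ and $s$, with $n=O(N_t)$, and with $N\to\infty$. Suppose that $q$, $1/\delta$, $\log\kappa$, and $\log(1/\varepsilon)$ are bounded by a power of $\log N$.*

1. *If $s=1$ or $d=1$, then $m$ can be chosen so that a cycle has polylogarithmic depth and costs at most $3N_t$ fine steps plus $o(N)$ operations. If $d=s=2$, a cycle can have polylogarithmic depth and work $N\operatorname{polylog}N$.*
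2. *If $\gamma\le1$, then (1) is solved to relative error $\varepsilon$, with probability at least $1-\varepsilon$, in polylogarithmic depth and work $N\operatorname{polylog}N$, including the set-up.*
3. *If $\gamma<1$ and $\Phi_i$ is independent of $i$, then the complete solve has polylogarithmic depth and at most $3+o(1)$ times the work of sequential time stepping.*

*Proof.* Here $\Lambda$ is polylogarithmic in $N$, while $N_t$ grows at least like a fixed positive power of $N$. If $s=1$ or $d=1$, then $\beta<1$. Choose $m$ to be a sufficiently high power of $\log N$, rounded to a power of two. If $d=s=2$, then $\beta=1$ and we take $m=2$.

Part 2 follows by applying one cycle to the zero initial guess, since $\beta\le\gamma$. In part 3 we have $\beta<1$, and the set-up work is $\lesssim N_xN_t^\gamma$, which is $o(N)$ even with the logarithmic factors. $\square$

All model problems of Section 2 meet the hypotheses in the first paragraph of Corollary 1 when $\varepsilon=N^{-O(1)}$. The condition $\gamma\le1$ holds in the following cases.

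| Dissipation order $2s$ | Dimension $d$ | Matrix multiplication |
|---|---|---|
| 2 | 1, 2 | classical |
| 2 | 3, 4, 5 | $\omega=2.38$ |
| 4, 6 | 1 | $\omega=2.38$ |

For $s=1$ and $d=3$, classical multiplication gives set-up work $\lesssim N\sqrt n$. The cycle itself never uses fast multiplication, and one set-up serves all right-hand sides.

**Remark 2.** The bound $\|E\|\le\varepsilon$ also holds for the two-level method with an exact coarse solve. Indeed, (13) gives $\|I-A_cB_c\|\le1/2$, and hence $\|A_c^{-1}\|\le2\Gamma^{6(L-1)}$. Lemma 4 then applies with $\rho=0$ and yields $\|E\|\le4\kappa^2N_t\Gamma^{-2L}\le\varepsilon$.

### 5.2 A lower bound for coarse propagators

Consider any two-level method with F- or FCF-relaxation and an exact coarse solve. Allow arbitrary spatial interpolation $P_j$, restriction $\mathcal R_j$, and coarse propagators $\Psi_j$. Its coarse step, including transfers, is $T_j=P_j\Psi_j\mathcal R_{j-1}$.

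We measure the cost of $T_j$ by the smallest number of instructions $z\leftarrow ax+by$ that apply it. Here $x,y,z$ are scalar registers, and $a,b$ are arbitrary precomputed real numbers. This model includes sparse and low-rank products, fast transforms, semi-Lagrangian steps, and solves with precomputed factors.

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Let $d=1$ and $s\ge1$, and let $m,n,N_t$ be powers of two with $256\le m\le n$ and $N_t\ge4m$. There is a scheme with $N_x=2n$, satisfying (A1)–(A3) with $q=4$ and $\kappa=\delta=1$, for which every such two-level method with factor $m$ and $\|E\|\le c$ has a coarse step of cost at least*

$$cN_xm^{1-1/s}/\log n.$$

*There is also a scheme satisfying (A1), with orthogonal $\Phi_i$, for which the bound is $cN_xm/\log n$.*

*Proof.* We construct many schemes with well-separated propagators, and then count short programs.

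*The schemes.* Place a right-moving and a left-moving unknown at each node of $\mathbb Z/n\mathbb Z$. A step moves both by one node and then applies an orthogonal $2\times2$ matrix at each node.

Let $H$ be the least power of two with $H^{2s}\ge m$. At time $i$, call the right-moving unknowns at nodes $i\bmod2H$ and the left-moving unknowns at nodes $-i\bmod2H$ active. Active unknowns meet in pairs every $H$ steps. We allow arbitrary orthogonal matrices at these meetings and use the identity elsewhere. Each step also sets inactive inputs to zero and multiplies by $e^{-1/m}$.

Assumptions (A1) and (A2) are immediate. To verify (A3) at a scale $H'\ge H$, use the factor $e^{-1/m}$. At a scale $H'<H$, require the active entries in the interval to vanish, which imposes at most $R/H+2\le3R/H'$ conditions. For the orthogonal case, take $H=1$ and omit the zeroing and damping.

*The available propagators.* List the $n/H$ active unknowns in their cyclic order. A coarse interval applies $m/H$ layers of arbitrary orthogonal transformations to alternating adjacent pairs. Divide the list into $2n/m$ groups of size $w=m/(2H)$.

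Any orthogonal matrix can be realized within each group. To see this, use the parallel Givens ordering [24], which eliminates entry $(a,b)$, $a>b$, by rows $a-1,a$ in layer $w-a+2b-1$. This takes $2w-3$ layers. The final sign is absorbed into the last transformation, and one more layer suffices to align the pairs.

Put $p=w/2\ge2$. For an absolute constant $C_0$, at least half of all $p\times p$ sign matrices have norm at most $C_0\sqrt p$ [25, Theorem 4.4.5]. After division by $C_0\sqrt p$, each is a contraction, and hence a corner of an orthogonal matrix of size $2p$. Choose such a corner independently in each group during the third coarse interval. The number of prescribed signs is

$$U=\frac{2n}m\,p^2=\frac{nm}{8H^2},$$

and there are at least $2^{U/2}$ choices.

*Convergence determines most signs.* Let $S_j$ be the exact $m$-step propagators, and let $A_S$ be their bidiagonal system matrix. The C-point error propagator for F-relaxation is $F=I-PA_c^{-1}\mathcal RA_S$. Its blocks satisfy

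$$F_{jj}=I-P_j\mathcal R_j,\qquad F_{j,j-1}=P_j\mathcal R_jS_j-T_j.$$

Thus $S_3-T_3=F_{33}S_3+F_{32}$. For FCF-relaxation, the propagator is $F(I-A_S)$, which contains the blocks $F_{33}S_3$ and $F_{32}S_2$. The C-point propagator is a submatrix of $E$, so in either case

$$\|(S_3-T_3)S_2\|\le2\|E\|.$$

On active unknowns, $S_2$ is an orthogonal matrix times $1$ or $e^{-1}$. Hence $S_3-T_3$ has norm at most $2e\|E\|$ there. On each chosen corner, its squared Frobenius norm is at most $4e^2p\|E\|^2$. Every entry of $T_3$ that is zero or has the wrong sign contributes at least $1/(e^2C_0^2p)$. If $\|E\|\le1/(20e^2C_0)$, at most $U/100$ entries can be of this kind.

One sign vector is this close to at most $2^{U/10}$ of our choices. The matrices $T_3$ must therefore realize at least $2^{2U/5}$ different sign vectors.

*Counting programs.* Suppose that $J$ instructions suffice for every choice. We may assume $2J\le U$, since otherwise the claimed bound already holds. There are at most $(J+4n)^{3J}$ ways to select the registers. For each selection, the $U$ entries are polynomials of degree at most $J$ in the $2J$ coefficients.

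By Warren's theorem [26, 27], $U\ge v$ real polynomials of degree at most $D$ in $v$ variables have at most $(8eDU/v)^v$ sign vectors in $\{-,0,+\}^U$. Therefore

$$2^{2U/5}\le(J+4n)^{3J}(4eU)^{2J}.$$

Since $U\le n^2$, this gives $J\ge c'U/\log n$ for an absolute $c'>0$. Finally, $U\ge nm^{1-1/s}/32$ in the dissipative case, and $U=nm/8$ in the orthogonal case. $\square$

**Remark 3.** By Theorem 1, Remark 2, and Theorem 2, the worst-case cost of a coarse step that gives a small error propagator in one dimension is $N_xm^{1-1/s}$, up to logarithmic factors, for $m\le n$. The lower bound concerns the class (A1)–(A3). Its examples depend on $m$ and on time, and particular schemes may admit cheaper coarse steps.

## 6 Conclusions

The low-frequency modes that limit MGRIT for first-order dissipative discretizations are few enough to be propagated almost exactly. Their number is controlled by locality and an energy estimate, without Fourier modes or diagonalizability. Keeping them gives a V-cycle that acts as a direct solver to a prescribed accuracy, with polylogarithmic depth and essentially three times the sequential work. The set-up is nearly linear in one and two dimensions, and in three with fast matrix multiplication.

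The results concern the solution of a given discrete system, and do not compare the accuracy of different discretizations. The logarithmic factors have not been optimized, and we report no implementation or timings. Schemes that leave many short waves undamped, such as Godunov's scheme for multidimensional acoustics, do not satisfy (A3). The incompressible elasticity model of [4] is also not covered, because its pressure projection is nonlocal. These cases remain open, as does a nearly linear complete solve for high-order schemes in several dimensions.

## References

1. Lions JL, Maday Y, Turinici G. Résolution d'EDP par un schéma en temps "pararéel". C R Acad Sci Paris Sér I Math. 2001;332:661–668.
2. Falgout RD, Friedhoff S, Kolev TV, MacLachlan SP, Schroder JB. Parallel time integration with multigrid. SIAM J Sci Comput. 2014;36:C635–C661.
3. Horton G, Vandewalle S, Worley P. An algorithm with polylog parallel complexity for solving parabolic partial differential equations. SIAM J Sci Comput. 1995;16:531–541.
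4. De Sterck H, Friedhoff S, Howse AJM, MacLachlan SP. Convergence analysis for parallel-in-time solution of hyperbolic systems. arXiv:1903.08928.
5. Dobrev VA, Kolev T, Petersson NA, Schroder JB. Two-level convergence theory for multigrid reduction in time (MGRIT). SIAM J Sci Comput. 2017;39:S501–S527.
6. Southworth BS. Necessary conditions and tight two-level convergence bounds for Parareal and multigrid reduction in time. arXiv:1810.07292.
7. De Sterck H, Friedhoff S, Krzysik OA, MacLachlan SP. Multigrid reduction-in-time convergence for advection problems: A Fourier analysis perspective. arXiv:2208.01526.
8. De Sterck H, Falgout RD, Friedhoff S, Krzysik OA, MacLachlan SP. Optimizing multigrid reduction-in-time (MGRIT) and Parareal coarse-grid operators for linear advection. arXiv:1910.03726.
9. De Sterck H, Falgout RD, Krzysik OA, Schroder JB. Efficient multigrid reduction-in-time for method-of-lines discretizations of linear advection. arXiv:2209.06916.
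10. Krzysik OA, De Sterck H, Falgout RD, Schroder JB. Parallel-in-time solution of hyperbolic PDE systems via characteristic-variable block preconditioning. arXiv:2407.03873.
11. Gander MJ, Wu SL, Zhou T. Time parallelization for hyperbolic and parabolic problems. arXiv:2503.13526.
12. Engquist B, Osher S, Zhong S. Fast wavelet based algorithms for linear evolution equations. SIAM J Sci Comput. 1994;15:755–775.
13. Demanet L, Ying L. Wave atoms and time upscaling of wave equations. Numer Math. 2009;113:1–71.
14. Schleuß J, Smetana K, ter Maat L. Randomized quasi-optimal local approximation spaces in time. SIAM J Sci Comput. 2023;45.
15. Gander MJ, Ohlberger M, Rave S. A Parareal algorithm with low-rank coarse solvers. arXiv:2508.08873.
16. Angel J, Götschel S, Ruprecht D. Impact of spatial coarsening on Parareal convergence for the linear advection equation. arXiv:2111.10228.
17. Constantin P, Foias C, Temam R. Attractors representing turbulent flows. Mem Amer Math Soc. 1985;53(314).
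18. Hairer E, Wanner G. Solving Ordinary Differential Equations II. 2nd ed. Springer; 1996.
19. Horn RA, Johnson CR. Topics in Matrix Analysis. Cambridge University Press; 1991.
20. Halko N, Martinsson PG, Tropp JA. Finding structure with randomness. SIAM Rev. 2011;53:217–288.
21. Higham NJ. Functions of Matrices: Theory and Computation. SIAM; 2008.
22. Strassen V. Gaussian elimination is not optimal. Numer Math. 1969;13:354–356.
23. Coppersmith D, Winograd S. Matrix multiplication via arithmetic progressions. J Symbolic Comput. 1990;9:251–280.
24. Sameh AH, Kuck DJ. On stable parallel linear system solvers. J ACM. 1978;25:81–91.
25. Vershynin R. High-Dimensional Probability. Cambridge University Press; 2018.
26. Warren HE. Lower bounds for approximation by nonlinear manifolds. Trans Amer Math Soc. 1968;133:167–178.
27. Alon N. Tools from higher algebra. In: Handbook of Combinatorics. Elsevier; 1995. p. 1749–1783.
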